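# Doubly Robust Prior Corrections for Bayesian Treatment Effect Inference Without Cutting Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-data fitted networks (PFNs) can be debiased by perturbing every prior draw along its own least-favorable direction. For the average treatment effect (ATE), this puts the sampled propensity score into the outcome likelihood. We ask whether the resulting posterior is doubly robust. First, we show that it is not, for any variance of the perturbation. An outcome error $\delta\gg n^{-1/4}$ can cause a bias of order $\delta^2$, even if the propensity score is one of two known functions. Then, we introduce a repair that only needs samples from the original prior: (i) repeat the correction a geometric number of times, redrawing one nuisance function in each round, and (ii) place stable random weights on the outputs. Finally, we prove that the ordinary posterior under this data-independent prior attains the product rate of frequentist bias-corrected estimators, up to a complexity term. It satisfies the Bernstein–von Mises property when both terms are $o(n^{-1/2})$. The original prior only has to satisfy one small-ball condition per nuisance function, and either of its marginals may be misspecified.

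## 1 Introduction

A PFN is trained on datasets simulated from a prior and, ideally, returns the posterior under that prior (Müller et al., 2022). Melnychuk, Javurek and Feuerriegel (2026), henceforth MJF, propose two ways to debias it for a semi-parametric target. Their *label correction* adds an influence-function term to the training label. Their *prior correction* moves each prior draw along a least-favorable direction. Only the second is guaranteed to produce the posterior of some prior.

MJF bound the error of both strategies by a parametric term plus a second-order remainder. For the ATE, the remainder is a product of a propensity error and an outcome error, which suggests double robustness. However, for the prior correction these errors are measured under the *corrected* posterior, and the correction can change them. This raises three questions:

> ① Does the prior correction attain the product of the nuisance rates of the original prior?
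>
> ② If not, can we repair it by changing only the simulator, so that the PFN still returns an ordinary posterior?
>
> ③ Which rates and which uncertainty quantification does the repaired PFN provide?

We answer them in turn.

① It does not. The outcomes can pull the posterior away from the true propensity score, because a wrong score supplies a better-fitting direction. This leaves a bias of the order of the *squared* outcome error, which no choice of the perturbation variance removes. The label correction stays $\sqrt n$-consistent in the same example.

② We introduce an *iterated prior correction*. Under it, any outcome fit that can be reached with a wrong propensity score can also be reached with a freshly drawn one. We combine it with a *stable pretraining bank*, which limits overfitting.

③ We prove a finite-sample, doubly robust risk bound and an efficient Bernstein–von Mises theorem. We use no pilot estimate, sample splitting, post-processing, entropy condition or equicontinuity assumption.

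## 2 Related Work

**Feedback in Bayesian causal inference.** With independent priors, the posterior of the ATE ignores the propensity score (Robins and Ritov, 1997). Linking the two models lets the outcomes distort the score (Zigler et al., 2013). A common response is to cut this feedback (McCandless et al., 2010), which gives up Bayes' rule. Saarela et al. (2016) argue from this dilemma that doubly robust inference cannot come from the likelihood alone. Thus, the harm of feedback is known. Theorem 1 quantifies it for the correction of MJF, and Theorems 2–3 show that a suitable prior avoids it.

**Doubly robust Bayesian procedures.** The closest work is Ray and van der Vaart (2020). They perturb the outcome prior along an inverse propensity score *estimated from independent data*. Under an empirical-process condition, they obtain one half of double robustness: a good outcome model compensates for a poor propensity estimate. Both halves have been obtained by correcting posterior draws (Breunig et al., 2025; Yiu et al., 2025) and by sample splitting (Sert et al., 2025). Yan et al. (2026) prove efficiency of uncorrected PFNs when the whole distribution is well approximated by a small sieve. We know of no earlier construction that turns a general prior into a data-independent one whose unmodified posterior has both halves.

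**Borrowed tools.** Our update directions come from targeted learning (van der Laan and Rubin, 2006; van der Laan, 2014). Repeating clipped updates until none helps is the idea behind multiaccuracy (Hébert-Johnson et al., 2018; Kim et al., 2022). Lemma 2 is a classical invariance of stable Poisson weights (Ruelle, 1987; Bolthausen and Sznitman, 1998). Fractional posteriors are known to need only prior mass conditions (Bhattacharya et al., 2019), and comparing them with a population Gibbs measure is the localization technique of Catoni (2007).

## 3 Preliminaries

**Notation.** We observe $\mathcal D_n=(Z_1,\dots,Z_n)\sim P_0^{\otimes n}$, with $n\ge3$ and empirical measure $P_n$. The norm $\|\cdot\|$ is that of $L_2(P_0)$. All random functions are jointly measurable. The constants $c,C>0$, and those hidden in $\lesssim$, depend only on the bounds $\kappa$ and $B$ below.

**Problem setup.** Let $Z=(X,A,Y)$, where $X$ takes values in a Polish space and
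$$X\sim F,\qquad A\mid X\sim\operatorname{Bernoulli}(\pi(X)),\qquad Y\mid A,X\sim N(\mu(A,X),1).$$
Write $\tau_\mu(x)=\mu(1,x)-\mu(0,x)$. The target is the ATE $\psi=F\tau_\mu$. The least-favorable direction for $\mu$ is
$$H_\pi(a,x)=\frac a{\pi(x)}-\frac{1-a}{1-\pi(x)}.$$
A subscript $0$ marks the truth, and $\varepsilon=Y-\mu_0(A,X)$. The oracle efficient estimator and the efficiency bound are
$$\hat\psi_n=P_n[\tau_{\mu_0}+H_{\pi_0}\varepsilon],\qquad V_{\rm eff}=\operatorname{Var}_{P_0}[\tau_{\mu_0}]+P_0H_{\pi_0}^2 .$$

The *original prior* $\Pi$ is any law of $(\pi,\mu)$, possibly with dependent components. We assume that the truth and all draws from $\Pi$ satisfy $\kappa\le\pi\le1-\kappa$ and $|\mu|\le B$, for known $\kappa\in(0,1/2)$ and $B\ge1$. Pointwise clipping to these ranges is written $[\cdot]_\kappa$ and $[\cdot]_B$.

**Idealized PFNs.** As in MJF, an idealized PFN returns the exact posterior of its label. We give $F$ an independent Dirichlet process prior whose base measure $F_*$ is a probability measure. Given the data, $F\sim\operatorname{DP}(F_*+\sum_i\delta_{X_i})$ is then independent of $(\pi,\mu)$. The posterior of $(\pi,\mu)$ follows from Bayes' formula for $(A,Y)$ given $X$ (Ray and van der Vaart, 2020, Sec. 3.1).

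**The corrections of MJF.** The label correction trains on the Bayesian-bootstrap average of $\tau_\mu+H_\pi(Y-\mu)$, with $(\pi,\mu)\sim\Pi$. The prior correction trains on the prior $\widetilde\Pi$ obtained from
$$\mu\longmapsto\mu+\lambda H_\pi,\qquad\lambda\sim N(0,\sigma_n^2).\tag{1}$$
It can also tilt $F$ along $\tau_\mu-\psi$. This tilt is trivial in Theorem 1, where every draw has a constant treatment effect.

## 4 Double Robustness of Prior-Corrected PFNs

We address ① in Sec. 4.1, ② in Sec. 4.2 and ③ in Sec. 4.3. All proofs are in Appendix A.

### 4.1 Feedback and the Loss of the Product Rate

**Theorem 1 (A single prior correction is not doubly robust).** *Let $\kappa=1/4$ and $B=2$. Take any $\sigma_n>0$ and any $\delta_n\in(0,1]$ with $\sqrt n\,\delta_n^2\to\infty$. There are a fixed $P_0$ and product priors $\Pi_n$, with at most two atoms in each marginal, such that:*

*(a) $\Pi_n(\pi=\pi_0)\ge1/2$ and $\Pi_n(\|\mu-\mu_0\|\le\delta_n)\ge1/2$;*

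*(b) the prior-corrected PFN satisfies*
$$\widetilde\Pi_n\big(\psi-\psi_0\ge\delta_n^2/16\mid\mathcal D_n\big)\xrightarrow{P_0}1;$$

*(c) a draw from the label-corrected PFN equals $\psi_0+O_P(n^{-1/2})$.*

*If $\delta_n\equiv1$ and $n\sigma_n^2\to\infty$, the prior can be chosen independently of $n$, and the prior-corrected PFN is inconsistent.*

**Interpretation.** Moving the propensity score by $\delta$ costs order $n\delta^2$ in the treatment log-likelihood. Through (1), it can gain a larger multiple of $n\delta^2$ in the outcome log-likelihood. The propensity error then becomes as large as the outcome error. A small $\sigma_n$ prevents this, but leaves a shrinkage bias of at least the same order. Hence, in the worst case, (1) needs an outcome error of $O(n^{-1/4})$ for $\sqrt n$-consistency, however good the propensity prior is.

### 4.2 Restoring Double Robustness

A *state* is $\vartheta=(\xi,\lambda)$, where $\xi=(\pi,f)$ satisfies $\kappa\le\pi\le1-\kappa$ and $|f|\le B$. It describes a population with propensity score $\pi$ and outcome regression $\mu_\vartheta=f+\lambda H_\pi$. Thus, (1) with $\sigma_n=1$ is the law $\Pi\otimes N(0,1)$ on states. Put $J_\pi g=(1-\pi)\,g(1,\cdot)+\pi\,g(0,\cdot)$.

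> **(i) Iterated prior correction.** One round starts from $\vartheta=(\pi,f,\lambda)$ and independently draws $(\pi',f')\sim\Pi$ and $u,\lambda'\sim N(0,1)$. It returns one of the following two states, each with probability $1/2$:
> $$\big(\pi',\ [\mu_\vartheta+u(H_\pi-H_{\pi'})]_B,\ \lambda'\big)\qquad\text{(redraw the propensity score),}$$
> $$\big([\pi+uJ_\pi(\mu_\vartheta-f')]_\kappa,\ f',\ \lambda'\big)\qquad\text{(redraw the outcome regression).}$$
> Let $\mathsf T$ be this Markov kernel. Start from (1) and run a geometric number of rounds:
> $$Q=\sum_{j\ge0}2^{-j-1}\,\big(\Pi\otimes N(0,1)\big)\mathsf T^j .$$

**Interpretation.** A draw from $Q$ uses two draws from $\Pi$ on average. Since the last $\lambda$ is fresh, $Q=Q_1\otimes N(0,1)$ for some law $Q_1$ of $\xi$. The geometric stopping rule gives the key property
$$Q\mathsf T\le2Q.\tag{2}$$
Suppose a state fits the outcomes well by using a wrong propensity score. One more round can keep that fit and replace the score with a good one. By (2), this costs little more than the prior probability of drawing a good score, so the wrong score loses its advantage.

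Iteration also makes the prior more flexible, and the resulting overfitting must be controlled. This is the role of the second step.

> **(ii) Stable pretraining bank.** Fix $\alpha\in(0,1)$. Draw $\xi_1,\xi_2,\dots$ i.i.d. from $Q_1$, and independently the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process. Give $\xi_k$ probability proportional to $\Gamma_k^{-1/\alpha}$. The *bank* is the equal mixture of $M\ge1$ independent such lists. It is drawn once and then held fixed. The **training prior** $\Pi^\dagger$ draws $\xi$ from the bank, $\lambda\sim N(0,1)$ and $F\sim\operatorname{DP}(F_*)$, independently. The label is the ATE $F\tau_{\mu_\vartheta}$ of the sampled population.

**Interpretation.** For every realized bank, $\Pi^\dagger$ is a proper prior that does not depend on the data, and the idealized PFN applies Bayes' rule with the full likelihood. Yet, on average over one list, the posterior of $\xi$ equals a fractional posterior with exponent $\alpha$ (Lemma 2). The nuisance functions therefore react only weakly to noise. The coefficient $\lambda$ is not tempered, so the target keeps the correct posterior variance. One may take $M=1$, while a larger $M$ gives more varied training data.

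### 4.3 Asymptotic Properties of the Repaired PFNs

Our only condition on $\Pi$ concerns its two marginals. Let $\delta_\pi,\delta_\mu\in(0,2B]$ and $K_\pi,K_\mu\ge\log(nM)$ be any numbers such that
$$\Pi(\|\pi-\pi_0\|\le\delta_\pi)\ge e^{-K_\pi},\qquad\Pi(\|\mu-\mu_0\|\le\delta_\mu)\ge e^{-K_\mu}.\tag{3}$$
The radius $2B$ is always admissible, so (3) permits arbitrary misspecification. The usual prior-mass rates of the two nuisance functions are
$$\epsilon_\pi=(\delta_\pi^2+K_\pi/n)^{1/2},\qquad\epsilon_\mu=(\delta_\mu^2+K_\mu/n)^{1/2}.$$
Define $r_n=\min_{\alpha\le p\le1}r_n(p)$, where
$$r_n(p)=\min\Big\{\frac{\delta_\pi^2}p+p\delta_\mu^2+\frac{K_\pi+pK_\mu}{\alpha n},\ \ \frac{\delta_\mu^2}p+p\delta_\pi^2+\frac{K_\mu+pK_\pi}{\alpha n}\Big\}.$$

**Theorem 2 (Doubly robust $L_2$-concentration).** *There is $\alpha_0=\alpha_0(\kappa,B)\in(0,1)$ such that, for all $\alpha\le\alpha_0$ and all $\Pi$ and $P_0$ satisfying (3),*
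$$\mathbb E_{\rm bank}\,\mathbb E_{\mathcal D_n\sim P_0^{\otimes n}}\int(\psi-\psi_0)^2\,\Pi^\dagger(d\psi\mid\mathcal D_n)\ \lesssim\ n^{-1}+r_n^2 .$$
*In particular:*

*(a) for $\alpha=\alpha_0\min\{\epsilon_\pi/\epsilon_\mu,\ \epsilon_\mu/\epsilon_\pi\}$,*
$$r_n\lesssim\epsilon_\pi\epsilon_\mu+(K_\pi+K_\mu)/n;$$

*(b) for $\alpha=\alpha_0\sqrt{\log n/n}$, which uses no knowledge of the rates,*
$$r_n\lesssim\delta_\pi\delta_\mu+(K_\pi+K_\mu)/\sqrt{n\log n}.$$

Part (a) is *rate* double robustness. If $K_\pi+K_\mu\lesssim\sqrt n$, the error is of order $n^{-1/2}+\epsilon_\pi\epsilon_\mu$. This is the rate of the cross-fitted augmented inverse probability weighted estimator with nuisance errors $\epsilon_\pi$ and $\epsilon_\mu$. For binary outcomes, Jin and Syrgkanis (2025) show that this rate is optimal without structural assumptions.

Part (b) gives *model* double robustness. Let $M$ be polynomial in $n$. Suppose that one marginal of $\Pi$ gives mass at least $n^{-O(1)}$ to an $n^{-1/2}$-ball around the truth, as a correct regular parametric model does. Then the error is $O(\sqrt{\log n/n})$, *uniformly over all admissible values of the other nuisance function*. We need not know which marginal is correct.

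**Theorem 3 (Bernstein–von Mises property).** *Fix $P_0$, and let $\Pi$, $M$, $\alpha\le\alpha_0$ and the numbers in (3) depend on $n$. If $\sqrt n\,r_n\to0$, then*
$$d_{\rm TV}\Big[\Pi^\dagger\big(\sqrt n(\psi-\hat\psi_n)\in\cdot\mid\mathcal D_n\big);\ N(0,V_{\rm eff})\Big]\to0$$
*in probability over the bank and the data. With $\alpha$ as in Theorem 2(a), it suffices that $\epsilon_\pi\epsilon_\mu=o(n^{-1/2})$ and $K_\pi+K_\mu=o(\sqrt n)$.*

Either radius in (3) may be far above $n^{-1/4}$. The condition on $K_\pi+K_\mu$ concerns only the mass of the two balls and places no restriction on the rest of the prior.

## 5 Illustration and Limitations

**Illustration.** Take the priors of Theorem 1 and $M=1$. Then (3) holds with $K_\pi=K_\mu=\log n$, $\delta_\pi=n^{-1/2}$ and $\delta_\mu=\delta_n$. With $\alpha$ as in Theorem 2(a), our results give the following orders of error.

| Outcome error $\delta_n$ | Single correction (1) | Training prior $\Pi^\dagger$ |
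|---|---|---|
| $1$ | inconsistent | at most $\sqrt{\log n/n}$ |
| $1/\log n$ | at least $1/\log^2n$ | $n^{-1/2}$, efficient |
| $n^{-1/10}$ | at least $n^{-1/5}$ | $n^{-1/2}$, efficient |

**Limitations.** The results concern idealized PFNs and the ATE with normal errors. We ran no experiments and do not bound the training effort, which may be very large because the bank is infinite and highly uneven. The guarantees hold over the random bank for each truth, and we do not claim that one bank serves all truths at once. The choice of $\alpha$ in Theorem 2(a) uses the ratio of the two rates. Finally, cross-fitted estimators do not incur the term $(K_\pi+K_\mu)/n$.

**Conclusion.** A single least-favorable perturbation can destroy the propensity rate on which its guarantee relies. Iterating it and training on a stable bank yields an ordinary posterior that is doubly robust.

## A Theoretical Results

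### A.1 Proof of Theorem 1

Let $X$ be uniform on $\{-1,1\}$, with $\pi_0=1/2$ and $\mu_0=0$, so that $\psi_0=0$. Put $U=2A-1$ and $\gamma=\delta_n/2\le1/2$. All atoms will have the form
$$\pi=(1+rX)/2,\qquad\mu=aU+bX,\qquad r\in\{0,\gamma\},\quad|a|,|b|\le1.$$

**The posterior given one atom.** We have $H_\pi=2(U-rX)/(1-r^2)$. Set
$$t=a+\frac{2\lambda}{1-r^2},\qquad q=b+ra,\qquad w_r=\frac{(1-r^2)^2}{4n\sigma_n^2}.$$
The corrected regression is $tU+(q-rt)X$. Hence $\psi=2t$ for every $F$, and a priori $t\sim N(a,1/(nw_r))$. The treatment likelihood ratio of one observation is $1+rXU$.

The averages $P_n[XU]$, $P_n[\varepsilon U]$ and $P_n[\varepsilon X]$ are $O_P(n^{-1/2})=o_P(\gamma^2)$. Therefore, the likelihood ratio times the prior density of $t$ equals $\sqrt{w_r}\exp\{-\frac n2(\Lambda(t)+E_n(t))\}$, up to a factor common to all atoms. Here, $E_n$ is a quadratic polynomial with $o_P(\gamma^2)$ coefficients, and
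$$\Lambda(t)=t^2+(q-rt)^2+w_r(t-a)^2-\log(1-r^2).$$
The leading coefficient of $\Lambda$ is at least one, and its minimizer
$$t^*=\frac{rq+w_ra}{1+r^2+w_r}$$
is bounded. So, given the atom, $t$ is normal with mean $t^*+o_P(\gamma^2)$ and standard deviation $O_P(n^{-1/2})$. The marginal likelihood of the atom is proportional to
$$\Big(\frac{w_r}{1+r^2+w_r+o_P(1)}\Big)^{1/2}\exp\Big\{-\frac n2\big(\Lambda(t^*)+o_P(\gamma^2)\big)\Big\}.$$
The prefactors have bounded ratios, since $9/16\le w_\gamma/w_0\le1$. We use uniform weights on the atoms. As $n\gamma^2\to\infty$, part (b) follows once one atom has $t^*\ge\gamma^2/7$ and has the smallest $\Lambda(t^*)$ by a margin of order $\gamma^2$.

**Case $w_0\le\gamma^2/4$.** Take $r\in\{0,\gamma\}$, $a\in\{0,-1\}$ and $b=2\gamma$. Three atoms have $q=2\gamma$, and for them
$$\Lambda(t^*)\ge q^2/(1+r^2)\ge3.2\,\gamma^2.$$
The atom $(r,a)=(\gamma,-1)$ has $q=\gamma$, so
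$$\Lambda(t^*)\le\Lambda(0)\le\big(1+\tfrac14+\tfrac43\big)\gamma^2<2.6\,\gamma^2,\qquad t^*=\frac{\gamma^2-w_\gamma}{1+\gamma^2+w_\gamma}\ge\tfrac47\gamma^2 .$$
If $\delta_n\equiv1$ and $n\sigma_n^2\to\infty$, this case holds eventually, and the prior does not depend on $n$.

**Case $w_0>\gamma^2/4$.** Put $\omega=w_0/(1+w_0)\ge4\gamma^2/17$. Take $r=0$, and let $(a,b)$ be $(0,2\gamma)$ or $(\gamma/(3\sqrt\omega),0)$. Both choices have $|a|<1$. Now $\Lambda(t^*)=b^2+\omega a^2$ equals $4\gamma^2$ and $\gamma^2/9$, respectively. The second atom has $t^*=\gamma\sqrt\omega/3>\gamma^2/7$.

This proves (b), and (a) holds by construction.

For (c), the uncorrected prior is a product, so the posterior of $\pi$ uses only the treatment likelihood. If $r=\gamma$ is present, its log-odds are $nP_n\log(1+\gamma XU)\to-\infty$ in probability. Given $\pi=\pi_0$, the label is a Bayesian-bootstrap average of $\tau_\mu+H_{\pi_0}(Y-\mu)$. For both values of $\mu$, this function has $P_0$-mean $\psi_0$ and bounded variance. The label therefore equals $\psi_0+O_P(n^{-1/2})$. ∎

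### A.2 Auxiliary Results

Put $\beta=\alpha n$, $L=2B+3$ and $\Theta=\{\vartheta:|\lambda|\le L\}$. Note that
$$\beta r_n\ge\min(K_\pi,K_\mu)\ge\log(nM)\ge1.\tag{4}$$
For a state $\vartheta$, let $h=\mu_\vartheta-\mu_0$, $d_\mu=\|h\|$ and $d_\pi=\|\pi-\pi_0\|$. Define three functions of $Z$:
$$\begin{aligned}
\ell_\vartheta&=\varepsilon h-\tfrac12h^2+A\log\frac\pi{\pi_0}+(1-A)\log\frac{1-\pi}{1-\pi_0},\\
g_\vartheta&=\tau_h-H_\pi h+(H_\pi-H_{\pi_0})\varepsilon,\\
s_\vartheta&=|h(1,X)|+|h(0,X)|+|\pi-\pi_0|(X).
\end{aligned}$$
The first is the log-likelihood ratio. The second is $\tau_{\mu_\vartheta}+H_\pi(Y-\mu_\vartheta)$ minus its value at the truth.

Let $k(\pi)$ be the Kullback–Leibler divergence of $\operatorname{Bernoulli}(\pi_0(X))$ relative to $\operatorname{Bernoulli}(\pi(X))$, averaged over $X$. Then $2d_\pi^2\le k(\pi)\le Cd_\pi^2$, and
$$\mathrm{KL}(\vartheta):=-P_0\ell_\vartheta=\tfrac12d_\mu^2+k(\pi).$$
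The second-order remainder is
$$R(\vartheta):=P_0g_\vartheta=P_0[(H_{\pi_0}-H_\pi)h]=P_0\Big[\frac{\pi-\pi_0}{\pi(1-\pi)}\,J_\pi h\Big].\tag{5}$$
On $\Theta$, overlap and boundedness give
$$s_\vartheta\le C,\qquad|\ell_\vartheta|+|g_\vartheta|+s_\vartheta^2\le C(1+|\varepsilon|)s_\vartheta,\qquad P_0s_\vartheta^2\le C\,\mathrm{KL}(\vartheta).\tag{6}$$
Finally, let $\rho$ be the nonrandom probability measure proportional to $1_\Theta\,e^{-\beta\,\mathrm{KL}}\,Q$.

**Lemma 1 (Iteration controls the remainder).** *There is $c_1=c_1(\kappa,B)>0$ such that, for all $p\in(0,1/2]$,*
$$\int\exp\big\{c_1\beta\,(|R|+p\,\mathrm{KL})\big\}\,d\rho\le e^{C\beta r_n(p)}.$$

*Proof.* Fix $\vartheta\in\Theta$, and let $\vartheta'$ be the result of one round. Consider rounds with $|\lambda'|\le1/n$ and $u_0\le|u|\le2u_0$, where $u_0\le1/2$ is a small constant. Then $\vartheta'\in\Theta$, and $\lambda'$ changes $\mathrm{KL}(\vartheta')$ by at most $C/n$. Clipping moves each function pointwise toward the truth, so it cannot increase either part of $\mathrm{KL}$.

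*Redrawing the propensity score.* Suppose that $\|\pi'-\pi_0\|\le\delta_\pi$ and $uR\ge0$. We use the first formula in (5) and $|H_\pi-H_{\pi'}|\le\kappa^{-2}|\pi-\pi'|$:
$$\begin{aligned}
\mathrm{KL}(\vartheta')&\le\tfrac12\|h+u(H_\pi-H_{\pi'})\|^2+C\delta_\pi^2+C/n\\
&\le\tfrac12d_\mu^2-|uR|+Cu^2d_\pi^2+C\delta_\pi(\delta_\pi+d_\mu)+C/n.
\end{aligned}$$

*Redrawing the outcome regression.* Suppose that $\|f'-\mu_0\|\le\delta_\mu$ and $uR\le0$. The direction is $J_\pi h-J_\pi(f'-\mu_0)$. It is uniformly bounded, so the unclipped update lies in $[\kappa/2,1-\kappa/2]$ for small $u_0$. Moreover, $\|J_\pi g\|\le C\|g\|$ for every $g$. The Bernoulli divergence has derivative $(\pi-\pi_0)/(\pi(1-\pi))$ in $\pi$, and a bounded second derivative on that interval. Taylor's theorem and the second formula in (5) give
$$\mathrm{KL}(\vartheta')\le k(\pi)-|uR|+Cu^2d_\mu^2+C\delta_\mu(\delta_\mu+d_\pi)+C/n.$$

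*Using (2).* Choose $u_0$ so that $Cu^2\le1/4$ in both displays. The two kinds of round then decrease $\mathrm{KL}$ by at least $G_\pi-C/n$ and $G_\mu-C/n$, respectively, where
$$G_\pi=c(d_\pi^2+|R|)-C\delta_\pi(\delta_\pi+d_\mu),\qquad G_\mu=c(d_\mu^2+|R|)-C\delta_\mu(\delta_\mu+d_\pi).$$
For $i\in\{\pi,\mu\}$, condition (3) shows that such a round has probability at least $ce^{-K_i}/n\ge e^{-CK_i}$. Since $\beta\le n$,
$$\mathsf T\big[1_\Theta e^{-\beta\mathrm{KL}}\big](\vartheta)\ge e^{-CK_i}\,e^{-\beta\mathrm{KL}(\vartheta)}\,e^{\beta G_i(\vartheta)},\qquad\vartheta\in\Theta.$$
Integrate over $\Theta$ with respect to $Q$. By (2), the left side integrates to at most $2Q[1_\Theta e^{-\beta\mathrm{KL}}]$. Hence $\int e^{\beta G_i}d\rho\le e^{CK_i}$, and Hölder's inequality yields
$$\int e^{\beta\{(1-p)G_\pi+pG_\mu\}}\,d\rho\le e^{C(K_\pi+pK_\mu)}.$$
By Young's inequality,
$$C\delta_\pi d_\mu\le\tfrac c2p\,d_\mu^2+C'\delta_\pi^2/p,\qquad Cp\,\delta_\mu d_\pi\le\tfrac c4d_\pi^2+C'p^2\delta_\mu^2.$$
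As $1-p\ge1/2$, it follows that
$$(1-p)G_\pi+pG_\mu\ge c_1(|R|+p\,\mathrm{KL})-C(\delta_\pi^2/p+p\delta_\mu^2).$$
This proves the claim with the first expression in $r_n(p)$. Exchanging $G_\pi$ and $G_\mu$ gives the second. ∎

**Lemma 2 (Stable weights temper the posterior).** *Fix the data, and let $m(\xi)$ be the likelihood ratio integrated over $\lambda\sim N(0,1)$. For every measurable set $E$,*
$$\mathbb E_{\rm bank}\,\Pi^\dagger(\xi\in E\mid\mathcal D_n)\le M\,\frac{Q_1[m^\alpha1_E]}{Q_1[m^\alpha]},$$
*with equality if $M=1$.*

*Proof.* For fixed data, $m$ is bounded away from zero and infinity. In one list, the points $(\Gamma_k,\xi_k)$ form a Poisson process with intensity $dt\otimes Q_1$. Put $\Gamma_k'=\Gamma_k\,Q_1[m^\alpha]/m(\xi_k)^\alpha$. By the mapping theorem, $(\Gamma'_k,\xi_k)$ is Poisson with intensity $dt\otimes(m^\alpha Q_1/Q_1[m^\alpha])$. After sorting by $\Gamma'_k$, the marks are therefore i.i.d. from this tilted law and independent of the $\Gamma'_k$.

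The posterior weight of $\xi_k$ is proportional to $\Gamma_k^{-1/\alpha}m(\xi_k)$, and hence to $(\Gamma'_k)^{-1/\alpha}$. Taking expectations proves the case $M=1$. In general, the posterior is a convex combination of the $M$ posteriors of the lists, so it is at most their sum. ∎

From now on, $\mathbb P$ and $\mathbb E$ refer to the joint law of the bank, the data and a posterior draw $(\xi,\lambda,F)$. For $\xi=(\pi,f)$, put
$$\hat v=P_nH_\pi^2\in[1,\kappa^{-2}],\qquad\hat\lambda=\frac{P_n[H_\pi(Y-f)]}{\hat v},\qquad\bar\lambda=\frac{n\hat v}{1+n\hat v}\,\hat\lambda .$$
Then
$$P_n\ell_{\xi,\lambda}=\ell^*(\xi)-\tfrac12\hat v(\lambda-\hat\lambda)^2,\qquad\text{where }\ell^*(\xi)=P_n\ell_{\xi,\hat\lambda}.$$
Given $\xi$ and the data, $\lambda\sim N(\bar\lambda,(1+n\hat v)^{-1})$. By Cauchy–Schwarz,
$$|\bar\lambda|\le|\hat\lambda|\le2B+(P_n\varepsilon^2)^{1/2}.\tag{7}$$
Let $\bar\vartheta=(\xi,\bar\lambda)$ and $\Omega=\{P_n\varepsilon^2\le4\}$. Then $\mathbb P(\Omega^c)\le e^{-cn}$.

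**Lemma 3 (From the population to the posterior).** *There is $\alpha_0=\alpha_0(\kappa,B)>0$ such that, for $1/n\le\alpha\le\alpha_0$,*
$$\mathbb E\big[1_\Omega(P_ng_{\bar\vartheta})^2\big]\lesssim r_n^2,\qquad\mathbb E\big[1_\Omega P_ns_{\bar\vartheta}^2\big]\lesssim r_n/\alpha .$$

*Proof.* Draw an auxiliary $\lambda^\circ$ uniformly from $I=[\bar\lambda-\beta^{-1/2},\bar\lambda+\beta^{-1/2}]$, and let $\vartheta^\circ=(\xi,\lambda^\circ)$. Both $(P_ng_{\xi,\lambda})^2$ and $P_ns_{\xi,\lambda}^2$ are convex in $\lambda$. By Jensen's inequality, it suffices to prove the bounds at $\vartheta^\circ$. On $\Omega$, (7) and $\beta\ge1$ imply $\vartheta^\circ\in\Theta$.

*Step 1: a density bound on $\Omega$.* A normal integral gives
$$m(\xi)=e^{n\ell^*(\xi)}(1+n\hat v)^{-1/2}e^{-\hat\lambda\bar\lambda/2}.$$
Thus $m^\alpha$ is within constant factors of $n^{-\alpha/2}e^{\beta\ell^*}$, uniformly in $\xi$. For $\lambda\in I$, the standard normal density is at least $c$. Also, $\beta\hat v(\lambda-\hat\lambda)^2\le C$, because $|\bar\lambda-\hat\lambda|\le L/n$. By Lemma 2, the law of $\vartheta^\circ$ given the data has $Q$-density at most
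$$CM\sqrt\beta\;\frac{1_\Theta\,e^{\beta P_n\ell_\vartheta}}{Q_1[e^{\beta\ell^*}]}\le CM\,\frac{1_\Theta\,e^{\beta P_n\ell_\vartheta}}{Q[1_\Theta e^{\beta P_n\ell}]}.$$
The inequality holds because integrating out $\lambda$ gives $Q[e^{\beta P_n\ell}]\le\beta^{-1/2}Q_1[e^{\beta\ell^*}]$.

Write $\Delta=P_n-P_0$ and $\bar\ell=\int\ell_\vartheta\,\rho(d\vartheta)$. The density with respect to $\rho$ is then at most
$$CM\,\frac{e^{\beta\Delta\ell_\vartheta}}{\int e^{\beta\Delta\ell}\,d\rho}\le CM\,e^{\beta\Delta(\ell_\vartheta-\bar\ell)},\tag{8}$$
by Jensen's inequality in the denominator.

*Step 2: averaging over the data.* Suppose that $|q|\le C(1+|\varepsilon|)s(X)$ with $0\le s\le C$. Since $\varepsilon$ is standard normal and independent of $X$,
$$\log P_0e^{\alpha(q-P_0q)}\le P_0[e^{\alpha q}-1-\alpha q]\le\alpha^2P_0[q^2e^{|q|}]\le C\alpha^2P_0s^2 .$$
Let $z_\vartheta$ stand for either $g_\vartheta$ or $s_\vartheta^2$. Apply this bound with $q=\ell_\vartheta-\bar\ell\pm z_\vartheta$ and $s=s_\vartheta+\int s_{\vartheta'}\,\rho(d\vartheta')$. By (6), every fixed $\vartheta\in\Theta$ satisfies
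$$\mathbb E\,e^{\beta\Delta(\ell_\vartheta-\bar\ell\pm z_\vartheta)}\le\exp\big\{C_2\alpha\beta\,\big(\mathrm{KL}(\vartheta)+\rho[\mathrm{KL}]\big)\big\},\tag{9}$$
where $C_2$ depends only on $\kappa$ and $B$.

*Step 3: conclusion.* Set $D=\max\{2,(C_2+1)/c_1\}$ and $\alpha_0=1/(2D)$. Let $p\in[\alpha,1]$ attain $r_n$, and put $p'=\min\{Dp,1/2\}$. Then $p'\ge D\alpha$. Also $p/2\le p'\le Dp$, so $r_n(p')\le Dr_n$. Lemma 1 at $p'$ gives
$$\int\exp\big\{\beta\big(c_1|R|+(C_2+1)\alpha\,\mathrm{KL}\big)\big\}\,d\rho\le e^{C\beta r_n}.\tag{10}$$
By Jensen's inequality, (10) also implies $\alpha\rho[\mathrm{KL}]\le Cr_n$.

Let $W=c_1|R(\vartheta^\circ)|+\alpha\,\mathrm{KL}(\vartheta^\circ)+|\Delta z_{\vartheta^\circ}|$. Combine (8), (9) and (10), using Fubini's theorem and $e^{|x|}\le e^x+e^{-x}$:
$$\mathbb E[1_\Omega e^{\beta W}]\le2CM\,e^{C\beta r_n}\le e^{C'\beta r_n}.$$
The last step uses (4). Hence $\mathbb P(\Omega,\ W>C'r_n+x/\beta)\le e^{-x}$ for all $x>0$. Since $1/\beta\le r_n$, we get $\mathbb E[1_\Omega W^2]\lesssim r_n^2$.

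For $z=g$, we have $|P_ng|\le|R|+|\Delta g|\lesssim W$. For $z=s^2$, (6) gives $P_ns^2\le C\,\mathrm{KL}+|\Delta s^2|\lesssim W/\alpha$. Both claims follow. ∎

### A.3 Proof of Theorem 2

We have $|\psi-\psi_0|\le C(1+|\lambda|)$. By (7), the posterior second moment of $\psi-\psi_0$ is therefore at most $C(1+P_n\varepsilon^2)$. So $\Omega^c$ contributes $O(1/n)$ to the risk. The same bound settles the case $\beta<1$, where $r_n>1$ by (4). From now on, assume $\beta\ge1$ and work on $\Omega$.

Put $v_\pi=\tau_{H_\pi}=1/(\pi(1-\pi))$ and $\bar\tau=\tau_{\mu_{\bar\vartheta}}$. The definition of $\bar\lambda$ gives
$$P_n[H_\pi(Y-\mu_{\bar\vartheta})]=\hat v(\hat\lambda-\bar\lambda)=\bar\lambda/n.$$
Together with the definition of $g_{\bar\vartheta}$, this yields the exact decomposition
$$\psi-\hat\psi_n=P_ng_{\bar\vartheta}-\frac{\bar\lambda}n+(F-P_n)\bar\tau+(\lambda-\bar\lambda)\,Fv_\pi.\tag{11}$$
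For any bounded function $q$ of $x$, the mean and variance formulas of the Dirichlet process give
$$\mathbb E\big[\{(F-P_n)q\}^2\mid\mathcal D_n\big]\le\frac{P_nq^2}n+\frac{5\|q\|_\infty^2}{n^2}.\tag{12}$$
Given the data, $F$ is independent of $\xi$, so (12) also applies conditionally on $\xi$.

On $\Omega$, the quantities $\bar\lambda$, $\bar\tau$ and $v_\pi$ are bounded. The last three terms of (11) therefore have second moments $O(1/n)$. The first has second moment $O(r_n^2)$ by Lemma 3. Finally, $\mathbb E(\hat\psi_n-\psi_0)^2=V_{\rm eff}/n\lesssim1/n$. This proves the risk bound.

For (a), suppose that $\epsilon_\pi\le\epsilon_\mu$ and take $p=\alpha$. Then
$$r_n\le\epsilon_\pi^2/\alpha+\alpha\epsilon_\mu^2+K_\mu/n.$$
For (b), suppose that $\delta_\pi\le\delta_\mu$ and take $p=\max\{\alpha,\delta_\pi/\delta_\mu\}$. Then
$$r_n\le2\delta_\pi\delta_\mu+4B^2\alpha+(K_\pi+K_\mu)/(\alpha n).$$
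Insert the stated values of $\alpha$, and use $K_\pi\ge\log n$ in (b). The opposite orderings are symmetric. ∎

### A.4 Proof of Theorem 3

By (4), $\beta\ge1/r_n\to\infty$ and $r_n/\alpha\le nr_n^2\to0$. Lemma 3 and $\mathbb P(\Omega)\to1$ thus give
$$\sqrt n\,P_ng_{\bar\vartheta}=o_{\mathbb P}(1),\qquad P_ns_{\bar\vartheta}^2=o_{\mathbb P}(1).$$
Let $V_1=P_0H_{\pi_0}^2=P_0v_{\pi_0}\ge4$. The functions $|H_\pi^2-H_{\pi_0}^2|$, $|v_\pi-v_{\pi_0}|$ and $|\bar\tau-\tau_{\mu_0}|$ are all at most $Cs_{\bar\vartheta}$. The law of large numbers and (12) therefore imply
$$\hat v=V_1+o_{\mathbb P}(1),\qquad Fv_\pi=V_1+o_{\mathbb P}(1),\qquad\sqrt n(F-P_n)(\bar\tau-\tau_{\mu_0})=o_{\mathbb P}(1).$$

Put $W_n=\sqrt n(F-P_n)\tau_{\mu_0}$, and condition on the bank, the data, $\xi$ and $F$. By (11), $\sqrt n(\psi-\hat\psi_n)$ is then exactly normal, with mean $W_n+o_{\mathbb P}(1)$ and variance
$$\frac{n(Fv_\pi)^2}{1+n\hat v}=V_1+o_{\mathbb P}(1).$$
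Its total variation distance from $N(W_n,V_1)$ is bounded and $o_{\mathbb P}(1)$, so it tends to zero in mean. Now average over $\xi$ and $F$. By convexity of total variation, the posterior law of $\sqrt n(\psi-\hat\psi_n)$ is within $o_{\mathbb P}(1)$ of the convolution $\mathcal L(W_n\mid\mathcal D_n)*N(0,V_1)$.

For a fixed bounded function $q$, the posterior law of $\sqrt n(F-P_n)q$ converges weakly to $N(0,\operatorname{Var}_{P_0}[q])$ almost surely (Ghosal and van der Vaart, 2017, Theorem 12.2). Apply this with $q=\tau_{\mu_0}$. The $N(0,V_1)$ density is bounded and continuous, so the densities of the convolutions converge pointwise to that of $N(0,V_{\rm eff})$. Scheffé's lemma turns this into convergence in total variation. ∎
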